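\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RACO}{R_{\text{ACO}}}
\newcommand{\RNCO}{R_{\text{NCO}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Successive Omniscience Without Knowing Who Has What}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ users who hold subsets of $M$ packets of $\ell$ bits each and broadcast until everyone has every packet. The minimum sum-rate $R$ is known when the subsets are public. We assume instead that each user knows only its own subset, and we count every bit that is broadcast. We give a polynomial-time protocol, using shared randomness, that consists of two stages of successive omniscience (SO). For packets of at least logarithmic length, it sends $R\ell+O(M\sqrt{\ell}+M\log n+n+\ell)$ bits on every instance, whereas announcing the subsets takes $nM$ bits. We also prove a matching converse. For any fixed number $k\ge2$ of stages, with nonlinear codes and unlimited interaction about the subsets, the worst-case excess over $R\ell$ is $\Theta(M\sqrt{\ell})$ in the range $\ell\le n\le M$, $\ell^2\ll M\le 2^{\sqrt{\ell}}$. Finally, on the random source used in the converse, with enough packets, $\sqrt{\ell}+1$ stages reduce the excess to $O(M)$. Thus SO, which at best ties with a one-off exchange when the subsets are public, can be strictly cheaper when they are private.
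\end{abstract}

\section{Introduction}

In communication for omniscience (CO) \cite{Csiszar2004}, users with correlated observations talk over a noiseless broadcast channel until each knows what all of them observed. Its best studied case is coded cooperative data exchange (CCDE) \cite{Roua2010,Sprint2010}, where each observation is a subset of a set of packets. The minimum sum-rate and an optimal code can be found in polynomial time \cite{Court2014,Milo2016}.

Successive omniscience (SO) \cite{Chan2016} lets a group of users attain local omniscience first and then act as one super user. Ding, Kennedy and Sadeghi \cite{Ding2017} proposed SO as a practical method for large systems. They showed that a lower bound on the minimum sum-rate is enough to find a group that can go first at no cost. Faster and multi-stage versions followed in \cite{Ding2019}. These algorithms take the entropy function of the source as given. In CCDE this means that it is already known who has which packets, and SO then cannot send fewer bits than a one-off exchange.

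In a large system, this knowledge is expensive. With $n$ users and $M$ packets of $\ell$ bits, announcing all subsets takes $nM$ bits. For $n\ge\ell$, that is at least the cost of sending every packet uncoded. The randomized algorithm of \cite{Sprint2010} chooses senders by rank alone, but the receivers must still learn which packets each sender combined. This takes up to $M$ bits for each of up to $\min\{n,M\}$ senders. The universal protocol of Tyagi and Watanabe \cite{Tyagi2016} needs no knowledge of the source distribution, but it is analysed for a fixed number of users and makes all observations known to all of them. Multi-party set reconciliation \cite{Mitz2013,Boral2014} treats private subsets, but measures its cost by the total set difference rather than the minimum sum-rate. It is therefore natural to ask whether users who do not know the source can approach the minimum sum-rate, how closely, and whether SO helps.

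In this paper, we call a protocol \emph{blind} if each user starts out knowing only its own subset. We first propose a two-stage blind protocol, BlindSO, in which only $O(\sqrt{\ell})$ users announce their subsets, however large $n$ is. Apart from $O(n+\ell)$ bits, it exceeds the optimum for public subsets by $O(\sqrt{\ell}+\log n)$ bits per packet (Theorem~\ref{theo:cost}). We then show that, when there are enough users and packets, $\Omega(\sqrt{\ell})$ bits per packet are necessary for every blind protocol with a bounded number of stages (Corollary~\ref{coro:tight}). Last, we show that on the source behind this converse, a growing number of stages brings the overhead down to $O(1)$ bits per packet (Theorem~\ref{theo:multi}). We do not determine the worst-case overhead for an unbounded number of stages.

Several ingredients are borrowed. Merging users at a threshold set by a lower bound on the sum-rate comes from \cite{Ding2017}. The Hall-type condition on the transmissions is the one used by Li and Gastpar \cite{Li2017} for public subsets. The converse combines conditionally independent copies, as in \cite{Zhang1998}, with a chain rule in the spirit of the area theorem \cite{Ash2004}. The multi-stage code uses the ideas of block Markov coding \cite{Cover1979} and piggybacking \cite{Rashmi2017}.

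\section{System Model}

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of users, and let $[M]=\{1,\dots,M\}$. The packets $W=(W_1,\dots,W_M)$ are independent and uniform on $\{0,1\}^{\ell}$. For $F\subseteq[M]$, write $W_F=(W_e:e\in F)$. User $i$ has an \emph{index set} $A_i\subseteq[M]$ and observes $W_{A_i}$. We write $A_C=\bigcup_{i\in C}A_i$ and assume $A_V=[M]$. Logarithms are to base $2$.

\subsection{Minimum Sum-rate}

When the index sets are public, the minimum sum-rate, in packets, is \cite{Csiszar2004,ChanMMI}
\begin{equation}\label{eq:R}
\RACO=\max_{\Pat}\frac{1}{|\Pat|-1}\sum_{C\in\Pat}\big(M-|A_C|\big),
\end{equation}
where $\Pat$ ranges over the partitions of $V$ into at least two blocks. If packets may not be split, it is $\RNCO=\lceil\RACO\rceil$; see \cite{Ding2017}. Our benchmark is $\ell\RACO$ bits.

Let $d=\max_i(M-|A_i|)$. By \eqref{eq:R}, $d\le\RACO\le M$. We assume $d\ge1$, since otherwise no packet has to be sent.

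\subsection{Blind Protocols}

In a blind protocol, user $i$ initially knows $n$, $M$, $\ell$, $i$, $A_i$, $W_{A_i}$ and a shared random string that is independent of the source. A \emph{stage} has two parts.
\begin{itemize}
\item In the \emph{control phase}, the users interact for any number of rounds. Each message is a function of the sender's index set, the random string and all earlier messages.
\item In the \emph{data round}, each user broadcasts one message. It is an arbitrary function of the user's initial knowledge and of the messages sent before this round.
\end{itemize}
A one-off exchange has one stage. With $k$ stages, users can decode something and then transmit a function of it, $k-1$ times in succession.

Silence is not a free signal. The random string and the earlier messages determine who speaks and a prefix-free set from which the message is taken. This set may consist of the empty word alone. The \emph{cost} is the total number of bits sent in all control phases and data rounds. An \emph{error} occurs if some user fails to output $W$.

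Consider the $k$-stage blind protocols whose error probability is at most $1/\ell$ for every choice of index sets. The \emph{overhead} $\Delta_k(n,M,\ell)$ is the infimum over these protocols of
$$\max_{A_1,\dots,A_n}\big(\E[\text{cost}]-\ell\RACO\big).$$

\begin{example}\label{ex:sys}
The running example of \cite{Ding2017} has ten packets $a,\dots,j$ and the index sets
\begin{gather*}
A_1=\{a,b,c,d,f,g,i,j\},\quad A_2=\{a,b,c,f,i,j\},\\
A_3=\{e,f,h,i\},\quad A_4=\{b,c,e,j\},\\
A_5=\{b,c,d,h,i\}.
\end{gather*}
No user lacks more than six packets, $\RACO=\frac{13}{2}$ and $\RNCO=7$. No single user has the information needed to evaluate \eqref{eq:R}.
\end{example}

\section{Blind Successive Omniscience}

A user who combines its own packets has to say which ones it combined. A user who has decoded a publicly known set of packets can combine all of them and say nothing more. We therefore let a few users announce their index sets, and let everyone else transmit only after a local decoding step.

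\subsection{Plans and Clusters}

A \emph{plan} is a multiset of subsets of $[M]$, called \emph{supports}. Each support stands for one transmission: a linear combination of its packets over $\F_{2^\ell}$, with independent uniform coefficients taken from the shared string \cite{Ho2006}. The \emph{load} $\omega(F)$ is the number of supports contained in $F$.

For an integer $\gamma\ge0$, the plan is \emph{$\gamma$-sparse} if
$$\omega(F)\le\max\{0,|F|-\gamma\},\quad\forall F\subseteq[M].$$
In particular, every support then has more than $\gamma$ elements. A set $F$ is \emph{tight} if $\omega(F)=|F|-\gamma>0$, and a maximal tight set is a \emph{cluster}. Clusters play the role of super users.

\begin{lemma}\label{lem:tight}
The following hold for a $\gamma$-sparse plan.
\begin{itemize}
\item[(a)] If $F,F'$ are tight and $|F\cap F'|\ge\gamma$, then $F\cup F'$ is tight. Hence a set of at least $\gamma$ packets lies in at most one cluster.
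\item[(b)] A user holding at least $\gamma$ packets of a tight set $F$ can decode $W_F$ from the transmissions supported in $F$, except with probability at most $M2^{-\ell}$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:tight}. To \emph{saturate} a set $A$ with $|A|>\gamma$ is to append copies of $A$ to the plan for as long as it stays $\gamma$-sparse. Afterwards $A$ lies in a tight set, namely any set whose constraint one more copy would violate.

\subsection{The BlindSO Algorithm}

Algorithm~\ref{algo} is the control phase of our protocol. It starts from the estimate $d+t$ of the sum-rate, where $t$ is a slack parameter. The plan is public at all times, so each user can run the tests concerning its own index set.

\begin{algorithm}[t]
\caption{blind successive omniscience (BlindSO)}\label{algo}
\small
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$d$ and an integer $t$ with $1\le t<M-d$}
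\Output{an integer $\gamma$ and a $\gamma$-sparse plan}
$\gamma\leftarrow\gamma_0=M-d-t$; start with the empty plan\;
\For{$i=1$ \KwTo $n$ \emph{(first pass)}}{
  \If{$|A_i\cap B|<\gamma$ for every cluster $B$}{
    user $i$ becomes an \emph{anchor} and announces $A_i$\;
    saturate $A_i$\;}}
each user $i$ picks as its \emph{home} a current cluster $B_i$ with $|A_i\cap B_i|\ge\gamma$\;
\For{$i=1$ \KwTo $n$ \emph{(second pass)}}{
  \While{some $e\in A_i$ is outside the cluster containing $B_i$}{
    user $i$ names $B_i$ and $e$\;
    append the support $B_i\cup\{e\}$\;}}
\While{the plan has fewer than $M-\gamma$ supports}{
  $\gamma\leftarrow\gamma-1$\;
  saturate $A_i$ for each anchor $i$ in turn\;}
\end{algorithm}

Two data rounds follow. In the first, each anchor $i$ sends the combinations with support $A_i$. Every user $i$ can then decode its home $W_{B_i}$, which is the local omniscience step. In the second, user $i$ sends the combinations with supports $B_i\cup\{e\}$ that it appended.

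\begin{theorem}\label{theo:plan}
For every choice of index sets, Algorithm~\ref{algo} has the following properties.
\begin{itemize}
\item[(a)] There are at most $2(d+t)/t$ anchors.
\item[(b)] The second pass appends at most $d+t$ supports.
\item[(c)] At the end, $0\le\gamma\le\gamma_0$, the plan is $\gamma$-sparse and $[M]$ is tight. The number of supports is at most $\max\{\RNCO,\,d+t\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:plan}. The number of anchors is bounded independently of $n$. The slack costs at most $t$ transmissions, and none if $\RNCO\ge d+t$. Balancing $t\ell$ against the anchors' announcements gives the following result.

\begin{theorem}\label{theo:cost}
Let $2^\ell\ge2nM\ell$. There is a two-stage blind protocol that, for every choice of index sets, has error probability at most $2nM2^{-\ell}$ and cost at most
$$\ell\RACO+O\Big(d\sqrt{\ell\log(\mathrm{e}M/d)}+d\log n+n+\ell\Big).$$
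In particular, $\Delta_2(n,M,\ell)=O(M\sqrt\ell+M\log n+n+\ell)$.
\end{theorem}

The proof is in Appendix~\ref{app:cost}. Since $d\le\RACO$, the cost is $(1+o(1))\ell\RACO$ along every sequence of instances with $\log(nM)=o(\ell)$, $n=o(\ell\RACO)$ and $\RACO\to\infty$.

\begin{example}
Take $t=1$ in Example~\ref{ex:sys}, so that $\gamma_0=3$. User 1 becomes an anchor and appends five copies of $A_1$. User 3 shares only two packets with $A_1$, so it becomes an anchor and appends one copy of $A_3$. Users 2, 4 and 5 take $A_1$ as their home. In the second pass, user 4 appends $A_1\cup\{e\}$, which makes the set of all ten packets tight. The resulting rate vector $(5,0,1,1,0)$ has sum-rate $\RNCO$, although only two index sets were announced.
\end{example}

\subsection{Complexity}

For a given $A$, minimizing $|F|-\omega(F)$ over $F\supseteq A$ is a minimum cut problem. Its value tells how many copies of $A$ can be appended. Every tight set contains a support, so the clusters are found among the maximal minimizers obtained when $A$ is a support. The plan has at most $M$ supports, and decoding is Gaussian elimination. Each user therefore runs in time polynomial in $n$, $M$ and $\ell$.

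\section{A Matching Converse}

\subsection{The Grouped Source}

Let $K\ge2$ and let $2K$ divide $M$. Split $[M]$ into equal \emph{segments} $S_1,\dots,S_K$. The \emph{grouped source} has the following $K^2+K+2$ users:
\begin{itemize}
\item $K$ \emph{leaders}, whose index sets $A_1,\dots,A_K$ are independent uniformly random subsets of $[M]$;
\item for each leader $i$ and each segment $S_b$, a \emph{follower} $(i,b)$ with index set $A_i\setminus S_b$;
\item two \emph{half users}, who hold the first and the second half of $[M]$.
\end{itemize}
The index sets are independent of $W$. Leaders and half users are called \emph{heads}. The expected number of packets that a follower lacks is
$$\bar d=\frac M2+\frac M{2K}.$$

\begin{lemma}\label{lem:bench}
For the grouped source, $\bar d\le\E\RACO\le\bar d+4K\sqrt M$.
\end{lemma}

The proof is in Appendix~\ref{app:bench}. It follows that, for large $M$, a nearly optimal protocol must make almost every bit useful to every follower. This includes the bits sent by the follower's own leader, who knows only slightly more than it does.

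\subsection{Lower Bound}

The next lemma limits what a leader can tell its followers. A message that is informative to them on average requires either a long earlier transcript or the disclosure of much of the leader's index set.

\begin{lemma}\label{lem:key}
Let $A$ be a uniformly random subset of $[M]$, independent of $W$, and let $\Gamma$ be a random variable of finite entropy. Let $\Gamma'$ and $m$ be functions of $\Gamma$, and suppose that $m$ is also a function of $(\Gamma',A,W_A)$. Put $J=I(A;W,\Gamma)$. Then, for every integer $h\ge1$,
\begin{multline*}
\sum_{b=1}^K H(m\mid\Gamma',A,W_{A\setminus S_b})\le hH(\Gamma')\\
+(\tfrac34)^hM\ell+\big(6\ell+Kh(h+1)\big)J.
\end{multline*}
\end{lemma}

The proof is in Appendix~\ref{app:key}. If the leaders disclose little, then the transcript starts short and can grow by only a bounded factor in each stage. It cannot reach the required length in a bounded number of stages.

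\begin{theorem}\label{theo:conv}
For each $k\ge1$ there are constants $c_k>0$ and $K_k$ with the following property. If $K\ge K_k$ and $\ell\ge K^2$, then every $k$-stage blind protocol with error probability at most $1/\ell$ on the grouped source has expected cost at least $\bar d\ell+c_kMK$.
\end{theorem}

\begin{corollary}\label{coro:tight}
Fix $k\ge1$. There is a constant $C_k$ such that, if $\min\{n,\ell\}\ge C_k$ and $M\ge C_k\ell^2$, then
$$\Delta_k(n,M,\ell)=\Omega\big(M\sqrt{\min\{n,\ell\}}\big).$$
If in addition $k\ge2$ and $\ell\le n\le M\le2^{\sqrt\ell}$, then
$$\Delta_k(n,M,\ell)=\Theta\big(M\sqrt\ell\big).$$
The implied constants depend only on $k$.
\end{corollary}

Both proofs are in Appendix~\ref{app:conv}. They allow nonlinear codes, packet splitting and transmissions by the followers.

\section{Multi-stage Successive Omniscience}\label{sec:multi}

The bound on the number of stages cannot be removed from Theorem~\ref{theo:conv}.

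\begin{theorem}\label{theo:multi}
Let $K$ be sufficiently large, $\ell=K^2$ and $M\ge\ell^4$. There is a $(K+1)$-stage blind protocol for the grouped source with error probability at most $1/\ell$ and expected cost at most $\bar d\ell+O(M)$.
\end{theorem}

The proof is in Appendix~\ref{app:multi}. Each packet is assigned to one leader who holds it, which costs two bits per packet on average. The packets are cut into $K$ slices, and in stage $s$ the leaders attain local omniscience of slice $s$. A leader's combinations of its assigned packets are of little use to its own followers, who already hold most of them. The leader therefore adds to them combinations of the whole previous slice, which it has just decoded. The other leaders subtract this term, and the followers use it to catch up.

By Lemma~\ref{lem:bench} and Theorems~\ref{theo:conv} and~\ref{theo:multi}, the expected excess over $\ell\RACO$ on this source is $\Omega(\sqrt\ell)$ bits per packet for any fixed number of stages, and $O(1)$ bits per packet for $\sqrt\ell+1$ stages.

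\section{Conclusion}

We studied CCDE when the index sets are private and all communication is charged. Two stages of SO attain the minimum sum-rate to first order under the conditions stated after Theorem~\ref{theo:cost}. In the range of Corollary~\ref{coro:tight}, their overhead of $\sqrt\ell$ bits per packet is of optimal order among protocols with a bounded number of stages. On the grouped source, further stages give an unbounded reduction of the overhead.

Three questions remain open. The first is the worst-case overhead with arbitrarily many stages. The second is whether one stage can match Theorem~\ref{theo:cost}. The third is the range $n<\ell$, where our lower bound of order $\sqrt n$ bits per packet need not be tight.

\appendices

\section{Proof of Lemma~\ref{lem:tight}}\label{app:tight}

(a) The load is supermodular and $\omega(F\cap F')\le|F\cap F'|-\gamma$. Hence
$$\omega(F\cup F')\ge\omega(F)+\omega(F')-\omega(F\cap F')\ge|F\cup F'|-\gamma,$$
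and sparsity gives equality.

(b) Let $G\subseteq F$ consist of exactly $\gamma$ packets held by the user. There are $|F\setminus G|$ supports in $F$. By sparsity, any $j\ge1$ of them cover at least $j+\gamma$ packets, and so at least $j$ packets of $F\setminus G$. By Hall's theorem, these supports can be matched perfectly to $F\setminus G$. The determinant of the system in the unknowns $W_{F\setminus G}$ is thus a nonzero polynomial of degree at most $M$ in the coefficients. By the Schwartz--Zippel lemma, it vanishes with probability at most $M2^{-\ell}$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:plan}}\label{app:plan}

In both passes, $\gamma=\gamma_0$ and $|A_i|\ge\gamma+t$ for all $i$. For a fixed $\gamma$, appending supports while keeping the plan sparse leaves tight sets tight. In particular, every user has a home after the first pass.

(a) Before the turn of an anchor $i$, every support lies in a cluster. Call these clusters old, and let $B$ be the cluster containing $A_i$ after the turn. A set that has just become tight contains $A_i$, so it lies in $B$. The new clusters are therefore $B$ and the old clusters not contained in $B$.

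If an old support lies in $B$, then so does its old cluster, by Lemma~\ref{lem:tight}(a). Hence the number of copies of $A_i$ appended is
$$(|B|-\gamma)-\sum_{\text{old }B'\subseteq B}(|B'|-\gamma).$$
If $B$ contains no old cluster, this is at least $t$. If it contains exactly one, $B'$, this is $|B\setminus B'|\ge|A_i\setminus B'|>t$, because $|A_i\cap B'|<\gamma$. The plan has at most $M-\gamma=d+t$ supports, so these two cases occur at most $(d+t)/t$ times. Each raises the number of clusters by at most one. Every other anchor lowers that number, and (a) follows.

(b) Suppose that user $i$ names $e$, and let $B$ be the cluster containing $B_i$. If appending $B_i\cup\{e\}$ violated sparsity, some tight set $F$ would contain $B_i\cup\{e\}$. Then $F\cup B$ would be tight by Lemma~\ref{lem:tight}(a), contradicting $e\notin B$. So the plan stays sparse and has at most $d+t$ supports. The new support makes $B\cup\{e\}$ tight. After the second pass, every $A_i$ lies in a cluster.

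(c) Lowering $\gamma$ preserves sparsity. We claim that, whenever the condition of the last loop is tested, every $A_i$ lies in a set that is tight for the current $\gamma$. This holds at the first test.

For a later test, let $\omega_2$ be the load at the end of the second pass, and let $B$ be the cluster that contained $A_i$ at that time. Every support contains the index set of an anchor, so $B\supseteq A_a$ for some anchor $a$. Since $A_a$ has just been saturated, it lies in a currently tight set $F$, and $|F\cap B|\ge\gamma_0$. Counting the supports in $F$, and the earlier supports that lie in $B$ but not in $F$, gives
\begin{align*}
\omega(F\cup B)&\ge\omega(F)+\omega_2(B)-\omega_2(F\cap B)\\
&\ge(|F|-\gamma)+(|B|-\gamma_0)-(|F\cap B|-\gamma_0)\\
&=|F\cup B|-\gamma.
\end{align*}
So $F\cup B$ is tight, which proves the claim.

At any test, group the users by the cluster that contains their index set. This gives a partition of $V$ into $p$ blocks, with clusters $F_1,\dots,F_p$. By \eqref{eq:R}, $\sum_c(M-|F_c|)\le(p-1)\RACO$; for $p=1$ both sides are zero. No support lies in two clusters, so the number of supports is at least
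$$\sum_c(|F_c|-\gamma)\ge p(M-\gamma)-(p-1)\RACO.$$
This is at least $M-\gamma$ as soon as $M-\gamma\ge\RNCO$. The loop therefore stops with $M-\gamma\le\max\{\RNCO,d+t\}\le M$. The plan then has exactly $M-\gamma$ supports, so $[M]$ is tight. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:cost}}\label{app:cost}

The users first compute $d$. Each in turn sends in unary the amount, possibly zero, by which it raises the running maximum of $M-|A_i|$. This takes $n+d$ bits. Put
$$\mu=\log(\mathrm{e}M/d),\qquad t=\big\lceil d\sqrt{\mu/\ell}\,\big\rceil.$$
The hypothesis gives $1\le\mu\le\ell$, so $1\le t\le d$.

Suppose first that $t<M-d$, and run Algorithm~\ref{algo}. In the first pass, each user sends one bit to say whether it is an anchor. An anchor describes its at most $d$ missing packets with $\lceil d\mu\rceil$ bits. There are at most $4d/t\le4\sqrt{\ell/\mu}$ anchors, so the pass takes $n+O(d\sqrt{\ell\mu})$ bits.

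In the second pass, user $i$ runs its loop privately and obtains $m_i$ packets to name. It sends $m_i$ in unary. If $m_i>0$, it also sends the set of these packets and the number of its home among the at most $n$ clusters of the first pass. Since $m=\sum_im_i\le2d$,
$$\sum_i\log\binom M{m_i}\le\log\binom{nM}{m}=O(d\mu+d\log n).$$
The pass thus takes $n+O(d\mu+d\log n)$ bits, and $d\mu\le d\sqrt{\ell\mu}$.

By Theorem~\ref{theo:plan}(c), the data rounds take at most
$$\ell\max\{\RNCO,d+t\}\le\ell\RACO+\ell+d\sqrt{\ell\mu}$$
bits. Apply Lemma~\ref{lem:tight}(b) twice for each user: to its home with the plan of the first pass, and to $[M]$ with the final plan. The error probability is at most $2nM2^{-\ell}\le1/\ell$.

If $t\ge M-d$, each user in turn names those of its packets that nobody has named yet, encoded as in the second pass. These packets are then sent uncoded. There are $M\le d+t$ of them, so the same bound holds.

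The last assertion follows from $d\sqrt\mu=O(M)$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:bench}}\label{app:bench}

The lower bound follows from $\RACO\ge d$. For the upper bound, let $\delta(C)=M-|A_C|$. We show that a nonempty $C$ with exactly $j$ heads satisfies
\begin{equation}\label{eq:def}
\E\delta(C)\le\bar d\Big(1-\frac j{K+2}\Big).
\end{equation}
For $j=0$, the set $C$ contains a follower. For $j=K+2$, we have $\delta(C)=0$. Otherwise $\E\delta(C)\le M2^{-j}$, and by convexity it is enough to check $j=1$ and $j=K+1$. These cases read $K(K+2)\le(K+1)^2$ and $K(K+2)\le(K+1)2^K$, and both hold.

Summing \eqref{eq:def} over a partition gives $\sum_{C\in\Pat}\E\delta(C)\le(|\Pat|-1)\bar d$. Hence
$$\RACO\le\bar d+2\max_C\big(\delta(C)-\E\delta(C)\big),$$
where the maximum is nonnegative because $\delta(V)=0$. Each $\delta(C)$ is a sum of $M$ independent indicators. By Hoeffding's lemma, the expected maximum of $N$ such centred sums is at most $\sqrt{(M/2)\ln N}$. Here $N\le2^{4K^2}$, so it is at most $2K\sqrt M$. \hfill\IEEEQED

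\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $S_{<b}$, $S_{>b}$ and $S_{\ge b}$ for the corresponding unions of segments. Define
\begin{align*}
J_b&=I(A\cap S_b;W,\Gamma\mid A\cap S_{<b}),\\
\tau_b&=I(W_{S_b};\Gamma'\mid A,W_A,W_{S_{>b}})\\
&=\ell\,\E|S_b\setminus A|-H(W_{S_b}\mid\Gamma',A,W_A,W_{S_{>b}}).
\end{align*}
By the chain rule,
\begin{equation}\label{eq:chain}
\sum_bJ_b=J,\qquad\sum_b\tau_b\le H(\Gamma').
\end{equation}

Fix $b$. Let $A^0=A$, and draw $A^1,\dots,A^h$ so that $A^0,\dots,A^h$ are conditionally i.i.d.\ given $(W,\Gamma,A\cap S_{<b})$. Put $\bA=(A^0,\dots,A^h)$. All copies agree on $S_{<b}$. Each $(A^u,W,\Gamma)$ has the law of $(A,W,\Gamma)$, so $m$ is a function of $(\Gamma',A^u,W_{A^u})$ for every $u$.

Given $A^u$, the other $h$ copies have entropy at most $h|S_{\ge b}|$. Given also $(W,\Gamma)$, their entropy is $h(|S_{\ge b}|-\sum_{b'\ge b}J_{b'})$. Thus $I(\bA;W,\Gamma\mid A^u)\le hJ$. It follows that
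\begin{equation}\label{eq:copy}
H(U\mid A^u,U')\le H(U\mid\bA,U')+hJ
\end{equation}
for all functions $U,U'$ of $(A^u,W,\Gamma)$.

Partition $A\cap S_b$ into $Q_1,\dots,Q_h,Q_*$ as follows. A packet belongs to $Q_u$ if $u$ is the first index for which it is missing from $A^u$, and to $Q_*$ if it lies in all the copies. Apply \eqref{eq:copy} with $u=0$, and then the chain rule over these parts:
\begin{align}
&H(m\mid\Gamma',A,W_{A\setminus S_b})\notag\\
&\quad\le hJ+I(m;W_{A\cap S_b}\mid\Gamma',\bA,W_{A\setminus S_b})\notag\\
&\quad\le hJ+\ell\,\E|Q_*|+\sum_{u=1}^h\theta_u,\label{eq:parts}
\end{align}
where $\theta_u=\ell\,\E|Q_u|-H(W_{Q_u}\mid m,\Gamma',\bA,W_{A\setminus Q_u})$.

To bound $\theta_u$, let $Z=(\Gamma',W_{A^u},W_{S_{>b}})$. The variables $(\bA,Z,W_{S_b\setminus Q_u})$ determine $m$. They also determine $W_{A\setminus Q_u}$, since $A$ and $A^u$ agree on $S_{<b}$. Therefore
\begin{align*}
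\theta_u&\le\ell\,\E|Q_u|-H(W_{Q_u}\mid\bA,Z,W_{S_b\setminus Q_u})\\
&\le\ell\,\E|S_b\setminus A^u|-H(W_{S_b}\mid\bA,Z)\\
&\le\tau_b+hJ.
\end{align*}
The second line holds because $Q_u\subseteq S_b\setminus A^u$ and each of the other packets of $S_b\setminus A^u$ has entropy at most $\ell$. The third line is \eqref{eq:copy}.

To bound $\E|Q_*|$, let $p_e=\Pr(e\in A\mid W,\Gamma,A\cap S_{<b})$, so that $\E|Q_*|=\sum_{e\in S_b}\E p_e^{h+1}$. With $H_2$ the binary entropy function, subadditivity gives $\sum_{e\in S_b}\E[1-H_2(p_e)]\le J_b$. For $p>\frac34$ we have $1-H_2(p)>\frac16$. Hence
$$\E|Q_*|\le(\tfrac34)^h|S_b|+6J_b.$$
Substitute both bounds into \eqref{eq:parts}, sum over $b$ and use \eqref{eq:chain}. \hfill\IEEEQED

\section{Proofs of Theorem~\ref{theo:conv} and Corollary~\ref{coro:tight}}\label{app:conv}

All entropies below are conditioned on the shared string, which we omit from the notation. Lemma~\ref{lem:key} is applied for each value of the string and then averaged.

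Let $\Gamma$ be the transcript and $L$ the expected cost, which we may assume finite. Transcripts form a prefix-free set, so $H(\Gamma)\le L$. Put
$$\Lambda=L-\bar d\ell+M+1.$$
The variable $Y_{i,b}=(A_i,W_{A_i\setminus S_b})$ determines the input of follower $(i,b)$. We have $H(W\mid Y_{i,b})=\bar d\ell$, and Fano's inequality gives $H(W\mid\Gamma,Y_{i,b})\le M+1$. Hence
\begin{align}
H(\Gamma\mid Y_{i,b})&=I(\Gamma;W\mid Y_{i,b})+H(\Gamma\mid W,A_i)\notag\\
&\ge\bar d\ell-M-1+H(\Gamma\mid W,A_i),\label{eq:fano}
\end{align}
and so
\begin{equation}\label{eq:waste}
I(\Gamma;Y_{i,b})+H(\Gamma\mid W,A_i)\le\Lambda.
\end{equation}
In the same way, the input $Y$ of a half user satisfies $I(\Gamma;Y)\le\Lambda+M\ell/(2K)$.

We first bound what is disclosed about the index sets. Let $J_i=I(A_i;W,\Gamma)=I(A_i;\Gamma\mid W)$. By independence and \eqref{eq:waste}, $J_1\le I(A_1;\Gamma\mid W,A_2)\le\Lambda$. Using independence again,
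\begin{equation}\label{eq:leak}
\sum_{i=1}^KJ_i\le H(\Gamma\mid W)=J_1+H(\Gamma\mid W,A_1)\le2\Lambda.
\end{equation}
A control phase is a function of the earlier messages and of $(A_1,\dots,A_K)$. Given the earlier messages, its entropy is thus at most
$$I(A_1,\dots,A_K;\Gamma)\le I(A_1,\dots,A_K;\Gamma\mid W)\le2\Lambda.$$

Next we bound the data rounds. Let $\Gamma_s$ be the transcript just before data round $s$, let $\Gamma_{k+1}=\Gamma$, and put $T_s=H(\Gamma_s)$. Then $T_1\le2\Lambda$. Fix $s$. For $i\le K$, let $m_i$ collect the messages of leader $i$ and its followers in round $s$. It is a function of $(\Gamma_s,A_i,W_{A_i})$. Let $m_{K+1},m_{K+2}$ be the messages of the half users, and put
$$\rho_i=H(m_i\mid\Gamma_s,m_1,\dots,m_{i-1}).$$
For a half user, $\rho_i\le I(\Gamma;Y)\le\Lambda+M\ell/(2K)$. For $i\le K$ and every $b$, the chain rule and \eqref{eq:waste} give
$$\rho_i-H(m_i\mid\Gamma_s,Y_{i,b})\le I(\Gamma;Y_{i,b})\le\Lambda.$$
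Averaging over $b$ and applying Lemma~\ref{lem:key}, we get
$$\rho_i\le\Lambda+h(h+1)J_i+\frac{hT_s+(\frac34)^hM\ell+6\ell J_i}{K}.$$
Since $T_{s+1}\le T_s+\sum_i\rho_i+2\Lambda$, it follows from \eqref{eq:leak} that
\begin{multline*}
T_{s+1}\le(h+1)T_s+\big((\tfrac34)^h+\tfrac1K\big)M\ell\\
+\big(K+4+2h(h+1)+12\ell/K\big)\Lambda.
\end{multline*}

Choose $h$, depending only on $k$, so that $G=(h+1)^k$ satisfies $G(\frac34)^h\le\frac1{16}$. Let $K\ge\max\{16G,\,2h(h+1)+6\}$. Iterating the recursion $k$ times and using $K\le\ell/K$ yields
$$H(\Gamma)\le\frac{M\ell}8+\frac{14G\ell}{K}\Lambda.$$
On the other hand, \eqref{eq:fano} gives $H(\Gamma)\ge M\ell/4$, as $\ell\ge8$. Thus $\Lambda\ge MK/(112G)$. For $K\ge448G$, this implies $L\ge\bar d\ell+MK/(224G)$, which proves Theorem~\ref{theo:conv}.

For Corollary~\ref{coro:tight}, let $K=\lfloor\sqrt{\min\{n,\ell\}}/2\rfloor$, so that $K^2+K+2\le n$ and $K^2\le\ell$. Place the grouped source on the first $M'$ packets, where $M'$ is the largest multiple of $2K$ not exceeding $M$. Give the other packets to everyone, and make the remaining users duplicates of one half user. Neither change increases $\RACO$.

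A protocol for $(n,M,\ell)$ now gives one for the grouped source with the same cost and error probability. The common packets are drawn from the shared string, and the half user simulates its duplicates. By Theorem~\ref{theo:conv} and Lemma~\ref{lem:bench},
$$\Delta_k(n,M,\ell)\ge c_kM'K-4K\ell\sqrt{M'}.$$
This is $\Omega(MK)$ if $C_k$ is large enough.

If $\ell\le n\le M\le2^{\sqrt\ell}$ and $\ell$ is large, then $2^\ell\ge2nM\ell$ and $\log n\le\sqrt\ell$. For $k\ge2$, Theorem~\ref{theo:cost} gives $\Delta_k\le\Delta_2=O(M\sqrt\ell)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{theo:multi}}\label{app:multi}

\emph{Control phase.} For each packet, the leaders are asked in a fresh shared random order whether they hold it, until one does. This takes at most $2M$ bits in expectation. Let $U_i\subseteq A_i$ be the set of packets claimed by leader $i$, and let $U_0$ be the set of unclaimed packets.

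Let $r$ be the largest of the numbers $|U_j\setminus A|$, where $1\le j\le K$ and $A$ is the index set of a head, and of the numbers $|A_i\cap S_b|$. Each head announces the largest of its own numbers, which takes $O(K\log M)=O(M)$ bits in total. Each of these $O(K^2)$ numbers is a sum of at most $M$ independent indicators. By symmetry among the leaders, its mean is at most $M/(2(K-1))$. As in Appendix~\ref{app:bench},
\begin{equation}\label{eq:r}
\E r\le\frac M{2(K-1)}+O\big(\sqrt{M\log K}\big).
\end{equation}

\emph{Data rounds.} The half users send $W_{U_0}$ uncoded in the first round, at an expected cost of $M\ell2^{-K}=O(M)$. Cut $W$ into slices $x^1,\dots,x^K\in\F^M$, where $\F=\F_{2^K}$, and put $x^0=0$. From the shared string, draw independent uniformly random linear maps $P:\F^M\to\F^r$ and $E_i:\F^{U_i}\to\F^r$. In round $s\le K$, leader $i$ sends
$$E_i\,x^s_{U_i}+Px^{s-1}.$$
In round $K+1$, leader 1 sends $Px^K$. These messages take $(K\ell+K)r$ bits. Since $\ell=K^2$,
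$$\frac{KM\ell}{2(K-1)}-\bar d\ell=\frac{M\ell}{2K(K-1)}\le M.$$
Together with \eqref{eq:r} and $M\ge\ell^4$, this shows that the expected cost is at most $\bar d\ell+O(M)$.

\emph{Decoding.} A uniformly random matrix over $\F$ fails to have full rank with probability at most $1/(2^K-1)$. Assume that, for each $j$ and each user's index set $A$, the restriction of $E_j$ to the coordinates $U_j\setminus A$ has full rank.

A head that knows $x^{s-1}$ obtains every $E_jx^s_{U_j}$ in round $s$. Since $|U_j\setminus A|\le r$, it decodes $x^s$. By induction, the leaders can form all their messages, and all heads recover $W$.

Now consider follower $(i,b)$, with index set $A=A_i\setminus S_b$. Let $N$ be the space of all $y\in\F^M$ that vanish on $A\cup U_0$ and satisfy $E_jy_{U_j}=0$ for all $j$. Then
$$\dim N=\sum_{j=1}^K\max\{0,|U_j\setminus A|-r\}.$$
The term $j=i$ is zero, because $U_i\setminus A\subseteq A_i\cap S_b$. Every other term is at most $|U_j\cap A_i\cap S_b|$, because $|U_j\setminus A_i|\le r$. Therefore
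$$\dim N+|U_i\setminus A|\le|A_i\cap S_b|\le r.$$
The map $P$ is independent of the $E_j$. So, except with probability at most $1/(2^K-1)$, the map $(y,z)\mapsto Py+E_iz$ is injective on $N\times\F^{U_i\setminus A}$.

Suppose that the follower knows $x^{s-1}$. Round $s$ then determines $x^s$ up to an element $y\in N$. In its leader's message of round $s+1$, the only unknowns are $y$ and $z=x^{s+1}_{U_i\setminus A}$, so injectivity gives $x^s$. For $s=K$, the follower uses $Px^K$ instead. By induction, it recovers $W$.

We used $O(K^3)$ rank conditions. The error probability is thus $O(K^32^{-K})$, which is at most $1/\ell$ for large $K$. \hfill\IEEEQED

\end{document}
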